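# Instance-Optimal Learning in Switching Contextual Bandits with Regret Guarantees Below $\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits whose reward function is constant on each of $S$ unknown time segments. The minimax regret is of order $\sqrt{ST}$, and in unstructured bandits large gaps do not remove the square root. For structured problems, the optimal rate at a given instance has remained open. We determine it for every reward class of bounded eluder dimension and every context distribution, up to factors polynomial in the dimension, the metric entropy and $\log T$. The rate at a reward function $f$ is $S\,\Gamma_{T/S}(f)$, where $\Gamma$ is a fixed point of the decision-estimation coefficient evaluated at $f$ itself. One algorithm, given $S$, attains this rate at all instances. In linear problems with a gap, the HLS condition, known to give constant regret in stationary environments, reduces the regret to $O(S\log^2T)$, with no assumption on the size or spacing of the changes. Every exponent of $T$ between $0$ and $1/2$ also occurs.

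## 1 Introduction

In recommendation and advertising, the rewards of a contextual bandit rarely stay fixed. A standard model lets them switch at unknown times and compares the learner with the best action of each round. The worst case of this model is well understood: with $S$ stationary segments, regret $\widetilde O(\sqrt{ST})$ is attainable in multi-armed, contextual and linear bandits [3, 4, 5].

Much less is known about individual instances. Garivier and Moulines [2] showed that a multi-armed bandit with just two changes forces regret $\Omega(\sqrt T)$, however large the gaps, because an arm that is not played can improve unnoticed. Their argument leaves two questions open for structured problems: **1)** which instances escape the $\sqrt T$ barrier, and **2)** what is the optimal regret at those that do?

We answer both with an idea that Tirinzoni et al. [1] developed for stationary representation learning. Their algorithm, BanditSRL, searches the candidates that fit the data for one whose *optimal actions are informative* (the HLS property). It then lets a generalized likelihood ratio (GLR) test govern exploitation. In a stationary problem this saves a logarithm. In a switching problem it can save a power of $T$, because a policy that is both good and informative exposes any change that would make it bad. We extend the HLS property to a cost defined at every instance and build an algorithm, BanditWatch, around that cost. Our contributions are as follows.

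1. BanditWatch has regret $\widetilde O(S\,\Gamma)$, where $\Gamma$ is the largest *monitoring cost* among the reward functions that actually occur. It knows neither this cost nor the context distribution (Thm. 4.1).
2. A lower bound of order $S\,\Gamma$ holds at every reward function whose cost exceeds a universal constant (Thm. 4.2).
3. For linear rewards with HLS and a gap, the rate $\sqrt{ST}$ improves to $S\log^2T$. Under a drift budget $B$, the rate $B^{1/3}T^{2/3}$ improves to $B^{2/3}T^{1/3}$, up to logarithms (Cor. 4.3).
4. Unlike the minimax rate, the instance-optimal rate cannot in general be attained without knowing $S$ (Thm. 4.5).

## 2 Preliminaries

Let $\mathcal X$ be a context space, $\mathcal A$ a finite action set, and $\mathcal F$ a known class of measurable functions $\mathcal X\times\mathcal A\to[-\frac12,\frac12]$. The horizon is $T\ge4$. Before round $t$, the environment picks $f_t\in\mathcal F$. As in Lorden's formulation of change detection [12], this choice may depend on past observations. The environment is *oblivious* if it does not.

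A context $x_t$ is then drawn independently from an unknown distribution $\rho$. The learner plays $a_t$ and observes $y_t=f_t(x_t,a_t)+\eta_t$, with independent standard Gaussian noise. The regret is
$$R_T:=\sum_{t=1}^T\Delta_{f_t}(x_t,a_t),\qquad \Delta_f(x,a):=\max_bf(x,b)-f(x,a).$$

An environment *has $S$ segments* if, almost surely, the rounds can be cut into at most $S\le T$ intervals on which $f_t$ is constant. We write $f^{(k)}$ and $n_k$ for the reward function and length of segment $k$, and we set $n:=\lfloor T/S\rfloor$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Assumption 1 (Covering).** $\mathcal F$ is totally bounded in the supremum norm.

We fix a finite $1/T$-net $\mathcal G\subseteq\mathcal F$. For a confidence $\delta\in(0,1)$, let $\beta:=\log(7T^3|\mathcal G|^2/\delta)$, so that $\beta\ge4$.

**Assumption 2 (Eluder condition).** There is $\kappa\ge1$ with the following property. Let $f,g_1,g_2,\dots\in\mathcal F$, let $z_1,z_2,\dots$ be at most $T$ context-action pairs, and let $b\ge1$. If $\sum_{u<t}(g_t-f)^2(z_u)\le b$ for all $t$, then $\sum_t(g_t-f)^2(z_t)\le\kappa b$.

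We set $\Lambda:=\beta(\kappa+\beta)$. A class of eluder dimension $d$ [11] has $\kappa\lesssim d\log T$ (App. E). The same holds for the *linear class* $f_\theta=\phi^\top\theta$, where $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$, $\|\phi\|\le1$ and $\|\theta\|\le\frac12$. For this class, $\Lambda\lesssim d^2\log^2(T/\delta)$.

**Definition 2.1 (HLS [7, 8]).** A parameter $\theta$ with optimal policy $\pi_\theta$ is HLS if
$$\lambda^\star(\theta):=\lambda_{\min}\big(\mathbb E_{x\sim\rho}[\phi(x,\pi_\theta(x))\phi(x,\pi_\theta(x))^\top]\big)>0.$$

For a randomized policy $\pi$, let $\Delta_g(\pi):=\mathbb E[\Delta_g(x,a)]$ and $D_\pi(f,g):=\mathbb E[(f-g)^2(x,a)]$, where $x\sim\rho$ and $a\sim\pi(x)$.

**Definition 2.2 (Monitoring cost).** For $f\in\mathcal F$ and $m\ge1$,
$$\Gamma_m(f,\pi):=\sup_{g\in\mathcal F}\frac{\Delta_g(\pi)}{D_\pi(f,g)+1/m},\qquad \Gamma_m(f):=\inf_\pi\Gamma_m(f,\pi).$$

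A change from $f$ to $g$ becomes visible after about $1/D_\pi(f,g)$ rounds of $\pi$. The ratio is therefore roughly the regret paid until the change is seen or $m$ rounds have passed. The choice $g=f$ accounts for the regret paid when nothing changes. Note that $\Gamma_m(f)$ is non-decreasing in $m$ and at most $m$.

**Related work.** The minimax rates for switches and drift are studied in [3, 4, 5, 6]. Logarithmic regret is known for multi-armed bandits when changes are assumed to affect all arms [13, 14], and for pricing with well-separated demand curves [15]. Gap-dependent bounds for slowly varying two-armed problems appear in [16]. Gopalan et al. [17] optimize detection delay under bandit feedback, rather than regret. In stationary problems, instance-wise complexity is governed by the Graves–Lai program and its refinements [18, 19], and sub-logarithmic regret is studied in [1, 7, 8, 20, 21]. We know of no earlier instance-wise characterization for switching structured bandits.

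The monitoring cost is a fixed point of the decision-estimation coefficient of Foster et al. [9]. With $\mathrm{dec}_\gamma(f):=\inf_\pi\sup_g\{\Delta_g(\pi)-\gamma D_\pi(f,g)\}$, we have
$$\Gamma_m(f)=\inf\{\gamma>0:\mathrm{dec}_\gamma(f)\le\gamma/m\}.$$
In [9], the coefficient is maximized over reference models to describe the stationary minimax regret. Its value at the true model does not describe stationary instances: a multi-armed bandit with logarithmic regret can have $\Gamma_m\asymp\sqrt m$. Our results show that it does describe switching instances.

## 3 A General Framework for Monitoring Changes

BanditWatch proceeds in *trials*. Trial $j$ looks for a reward function that fits the data and can be monitored at a prescribed level $\gamma_j\ge1$. A trial is divided into *episodes*, each devoted to one candidate.

> **Algorithm 1: BanditWatch**
>
> **Input:** net $\mathcal G$, confidence $\delta$, levels $(\gamma_j)_{j\ge1}$.
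>
> For trial $j=1,2,\dots$:
>
> 1. Let $s$ be the current round. Start a monitor at level $\gamma_j$ for every $f\in\mathcal G$.
> 2. At the current round $t$, let $\mathcal C_t$ contain the $f\in\mathcal G$ whose monitor is alive and for which $\mathrm{GLR}_I(f)\le9\beta$ on all intervals $I\subseteq[s,t-1]$. If $\mathcal C_t$ is empty, the trial *fails* and the next one begins.
> 3. Start an episode by drawing $f$ uniformly from $\mathcal C_t$.
> 4. In each round, play the action proposed by the monitor of $f$ and update all monitors. Return to step 2 as soon as the monitor of $f$ dies, or $\mathrm{GLR}_I(f)>21\beta$ for an interval $I$ inside the episode.

**Mechanism ❶ (monitors).** Since $\rho$ is unknown, $\Gamma_m(f)$ cannot be computed. We instead play the game in Def. 2.2 online. The monitor of $f$ at level $\gamma$ starts with weights $w_s(g)=1$ for $g\in\mathcal G$. In round $t$ it computes
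$$\ell_t(g,a):=\frac{\Delta_g(x_t,a)}\gamma-(f-g)^2(x_t,a),\qquad a_t^f\in\arg\min_a\sum_gw_t(g)\,\ell_t(g,a),$$
proposes $a_t^f$, and updates
$$w_{t+1}(g):=1+w_t(g)\big(1+\tfrac12\ell_t(g,a^f_t)\big).$$
It dies permanently when $W_t:=\sum_gw_t(g)$ exceeds $e^\beta$.

The update uses no rewards, so all monitors can be simulated on the same contexts. Solving an exploration game by online learning is familiar from [22]. Our update combines the Prod rule [23] with the additive term of the Shiryaev–Roberts statistic [24], which accounts for all possible change times.

**Mechanism ❷ (likelihood ratios).** For an interval $I$, let
$$L_I(f):=\sum_{t\in I}(y_t-f(x_t,a_t))^2,\qquad \mathrm{GLR}_I(f):=L_I(f)-\min_{g\in\mathcal G}L_I(g).$$
The threshold for dropping a candidate is high enough that each rejection reflects a substantial prediction error. Asm. 2 then limits the number of rejections. The uniform draw limits how often the selected monitor dies, as in randomized marking algorithms [25].

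**Comparison to BanditSRL.** Step 2 follows the selection principle of [1]: require a good fit, and among the fitting candidates use one that makes exploration cheap. Here the minimum eigenvalue is replaced by the monitoring cost, which remains meaningful when HLS fails. The GLR test ends a period of exploitation, whereas in [1] it authorizes one.

## 4 Theoretical Guarantees

### 4.1 Instance-Optimal Regret

Define the difficulty of an environment with $S$ segments as
$$\gamma^\star:=1\vee\max_k\Gamma_{n_k\wedge n}(f^{(k)}).$$

**Theorem 4.1 (Upper bound).** *Under Asm. 1–2, run BanditWatch with $\gamma_j=2^{\lfloor(j-1)/(3S)\rfloor}$. In any environment with $S$ segments, with probability at least $1-\delta$,*
$$R_T\lesssim\Lambda\,S\,\gamma^\star .$$

The proof (App. B) has two parts. First, a trial at level $\gamma$ costs $O(\Lambda\gamma)$ for each segment it meets, even if $\gamma$ is too small. Second, when $\gamma>3\gamma^\star$, a trial can fail only if it contains a change or lasts more than $n$ rounds. Changes therefore do not need to be detected for the bound to hold.

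**Theorem 4.2 (Lower bound).** *Let Asm. 1 hold and $S\ge3$. Let $f\in\mathcal F$ satisfy $\Gamma_n(f)\ge96$. For every algorithm, even one that knows $f$ and $\rho$, there is an environment with $S$ segments such that:*

1. *the reward function equals $f$ outside at most $(S-1)/2$ intervals, each of length at most $n$;*
2. *$\gamma^\star\le6\,\Gamma_n(f)$ almost surely;*
3. *$\mathbb E[R_T]\gtrsim S\,\Gamma_n(f)$.*

The proof is in App. C. Property 2 makes the two theorems match: the perturbed environment is, up to a constant, no harder than $f$. Take $\delta=1/T$. The minimax regret over environments with properties 1 and 2 then lies between constant multiples of
$$S\,\Gamma_n(f)\qquad\text{and}\qquad\Lambda\,S\,\Gamma_n(f),$$
and one algorithm attains the upper bound for all $f$ and $\rho$. If $\Gamma_n(f)<96$, that upper bound is already $O(\Lambda S)$.

Some dependence on the dimension must separate the two bounds. With $d$ arms and $\mathcal F=\{e_i/2:i\le d\}$, every monitoring cost is at most $2$, yet finding the best arm costs $\Omega(d)$.

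**Worst case.** For every $f$ and $\nu>0$, inverse gap weighting gives a policy with $\Delta_g(\pi)\le2|\mathcal A|/\nu+\nu D_\pi(f,g)/4$ for all $g$ [10, Lemma 3]. Taking $\nu=\sqrt{8|\mathcal A|m}$ shows that $\Gamma_m(f)\le\sqrt{|\mathcal A|m}$. Hence Thm. 4.1 always recovers the minimax dependence $\sqrt{ST}$, up to logarithms.

### 4.2 Additional Results

**HLS parameters.** Let $\mathrm{gap}_\theta(x)$ be the difference between the two largest mean rewards in context $x$.

**Corollary 4.3.** *In the linear class, let $\alpha\in(0,1]$. Suppose that every $\theta_t$ satisfies $\lambda^\star(\theta_t)\ge\lambda>0$ and $\rho(\mathrm{gap}_{\theta_t}\le u)\le Mu^\alpha$ for all $u>0$. Take $\delta=1/T$.*

1. *With $S$ segments, $\mathbb E[R_T]\lesssim\frac{M\Lambda}\lambda S^{(1+\alpha)/2}T^{(1-\alpha)/2}$.*
2. *If instead $\sum_t\|\theta_{t+1}-\theta_t\|\le B$ for a known $B\in[1,T]$, a suitable choice of levels gives $\mathbb E[R_T]\lesssim\frac{M\Lambda}\lambda B^{(1+\alpha)/3}T^{(2-\alpha)/3}$.*

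*The algorithm does not use $\lambda$, $M$ or $\alpha$.*

A minimum gap $\Delta$ corresponds to $\alpha=1$ and $M=1/\Delta$. The first bound is then $O(Sd^2\log^2T/(\lambda\Delta))$. The second is $\widetilde O(B^{2/3}T^{1/3})$, the rate of forecasting a sequence of bounded variation under full information [26]. Neither the algorithm of [5] nor that of [6] is known to go below $B^{1/3}T^{2/3}$.

**No HLS.** Let $\pi_f$ be an optimal deterministic policy for $f$. Call $g\in\mathcal F$ a *hidden rival* of $f$ if $D_{\pi_f}(f,g)=0$ and $\varepsilon:=\Delta_g(\pi_f)>0$.

**Proposition 4.4.** *Suppose that $f$ has a hidden rival and that $\Delta_f(x,a)\ge\Delta$ whenever $a\ne\pi_f(x)$. Then $\Gamma_m(f)\ge\Delta\varepsilon\sqrt m/4$. For $S\ge3$, every algorithm has $\mathbb E[R_T]\gtrsim\Delta\varepsilon\sqrt{ST}$ in some oblivious environment with $S$ segments that uses only $f$ and $g$.*

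Consider finitely many contexts of positive probability, features spanning $\mathbb R^d$, and unique optimal actions. If $\theta$ is not HLS, some $v$ of norm $\frac14$ is orthogonal to all optimal features and satisfies $\phi(x,a)^\top v>0$ for some pair $(x,a)$. Then $\theta+v$ is a hidden rival whenever $2\|\theta\|<\phi(x,a)^\top v$. So, once the known norm bound is loose enough relative to $\|\theta\|$, HLS is exactly what separates polylogarithmic from square-root regret.

**Unknown number of segments.** Let $\gamma^\circ:=1\vee\max_k\Gamma_{n_k}(f^{(k)})$.

**Theorem 4.5.** *Under Asm. 1–2, claims 1 and 2 each hold with probability at least $1-\delta$.*

1. *If $\gamma_j$ is the largest power of two dividing $j$, then $R_T\lesssim\Lambda S(S+\log T)\gamma^\circ$.*
2. *If $\gamma_j=\gamma$ for all $j$ and $\gamma>3\gamma^\circ$, then $R_T\lesssim\Lambda S\gamma$.*
3. *For arbitrarily large $T$, there is a two-armed class on which every algorithm exceeds the bound of Thm. 4.1 by a factor $\widetilde\Omega(T^{1/8})$ in expectation. This happens in an oblivious environment with either $S=1$ or $S=T^{1/4}$.*

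By claim 1, $S$ need not be known when it is bounded. By claim 2 with $\gamma=\log T$, it need not be known in Cor. 4.3 either, provided $\alpha=1$ and $T$ is large. Claim 3 contrasts with the oblivious minimax rate, for which adapting to $S$ costs only logarithms [3, 5].

## 5 Examples

Rates strictly between the two extremes already occur in a two-point version of Woodroofe's one-armed bandit [27]. Let $\mathcal X=[0,1]$ with $\rho([0,u])=u^\zeta$ for some $\zeta>0$. For $\theta\in\{0,1\}$, set $f_\theta(x,0)=0$ and $f_\theta(x,1)=(\theta-x)/2$.

**Proposition 5.1.** *For this class and $S\ge3$, the minimax regret with $S$ segments is $\widetilde\Theta\big(S(T/S)^{\zeta/(1+2\zeta)}\big)$, for both oblivious and general environments. The constants depend on $\zeta$.*

As $\zeta$ varies, the exponent takes every value in $(0,\frac12)$. The table collects our examples, omitting logarithms and instance constants.

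| Instance | $\Gamma_m$ | Regret |
|---|---|---|
| HLS with a gap | $O(1)$ | $O(S)$ |
| HLS with margin exponent $\alpha$ | $O(m^{(1-\alpha)/2})$ | $O(S^{(1+\alpha)/2}T^{(1-\alpha)/2})$ |
| One-armed example, at $f_0$ | $\Theta(m^{\zeta/(1+2\zeta)})$ | $\Theta(S(T/S)^{\zeta/(1+2\zeta)})$ |
| Hidden rival with a gap | $\Theta(\sqrt m)$ | $\Theta(\sqrt{ST})$ |

## 6 Conclusion

The monitoring cost determines the regret of switching contextual bandits at each instance, up to the factor $\Lambda$. Under HLS and a gap this cost is bounded, which removes the $\sqrt T$ barrier.

Three limitations remain. We have not determined the best dependence on the dimension and on $\log T$. BanditWatch enumerates a net and is not computationally efficient. Finally, the general lower bound lets change times depend on the history. We prove oblivious lower bounds only in Prop. 4.4, Thm. 4.5 and Prop. 5.1.

# Appendix

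## A Notation

We write $z_t=(x_t,a_t)$ and $Q_I(f,g):=\sum_{t\in I}(f-g)^2(z_t)$.

An *admissible partition* divides the rounds into intervals $I_k$, called *cells*, with *centres* $\bar f_k\in\mathcal G$ such that
$$\sum_{t\in I_k}\|f_t-\bar f_k\|_\infty^2\le1.$$
The partition may depend on the whole trajectory. The *surrogate regret* of a round $t\in I_k$ is $\Delta_{\bar f_k}(z_t)$, and $\bar R$ is its sum over all rounds.

## B Analysis of BanditWatch

### B.1 Good events

Once a trial has started, the death times of its monitors depend only on the contexts. A monitor that never dies has death time $\infty$. Call an episode *lucky* if at least half of the candidates at its start die no later than the selected one. We use three events.

- $\mathcal E_1$: for all intervals $I$ and all $f,g\in\mathcal G$, $\;|\sum_{t\in I}\eta_t(f-g)(z_t)|\le Q_I(f,g)/8+4\beta$.
- $\mathcal E_2$: in every trial, with start $s$ and level $\gamma$, the monitor of each $f\in\mathcal G$ has $W_{s+m}\le e^\beta$ for all $m\le T$ such that $\Gamma_m(f)<\gamma$. Here the monitors are thought of as running indefinitely.
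- $\mathcal E_3$: in every trial with at least $8\beta$ episodes, at least a quarter of the episodes are lucky.

**Lemma B.1.** *The event $\mathcal E:=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-\delta$.*

*Proof.* For $\nu=\pm\frac14$, the variable $\exp(\nu\sum_I\eta_t(f-g)(z_t)-\nu^2Q_I(f,g)/2)$ has mean one. Markov's inequality and a union bound give $\mathbb P(\mathcal E_1^c)\le2T^2|\mathcal G|^2e^{-\beta}$.

For $\mathcal E_2$, fix a trial index, $f$ and $m$ with $\Gamma_m(f)<\gamma$, and condition on the history at the start of the trial. Some policy $\pi$ satisfies $\Delta_g(\pi)/\gamma-D_\pi(f,g)\le1/m$ for all $g$. The monitor minimizes the weighted sum in each context, and $x_t$ is independent of $w_t$. Therefore
$$\mathbb E\Big[\sum_gw_t(g)\ell_t(g,a_t^f)\,\Big|\,w_t\Big]\le \frac{W_t}m,\qquad \mathbb E W_{t+1}\le|\mathcal G|+\Big(1+\frac1{2m}\Big)\mathbb E W_t .$$
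It follows that $\mathbb EW_{s+m}\le\sqrt e\,(m+1)|\mathcal G|\le4T|\mathcal G|$. There are at most $T$ trials, so $\mathbb P(\mathcal E_2^c)\le4T^3|\mathcal G|^2e^{-\beta}$.

For $\mathcal E_3$, condition on the entire context sequence. Given the past, each draw is lucky with probability at least $\frac12$. By the Azuma–Hoeffding inequality, the probability that a given trial makes $m$ draws, fewer than $m/4$ of them lucky, is at most $e^{-m/8}$. A union bound over trials and over $8\beta\le m\le T$ gives $\mathbb P(\mathcal E_3^c)\le T^2e^{-\beta}$.

The three bounds sum to at most $\delta$. ∎

For the rest of this appendix, we work on $\mathcal E$ and fix an admissible partition.

### B.2 Controlling the likelihood ratios

**Lemma B.2.** *Let $I$ be an interval inside a cell with centre $\bar f$. Then $\mathrm{GLR}_I(\bar f)\le9\beta$, and every $f\in\mathcal G$ satisfies*
$$\tfrac12Q_I(f,\bar f)-9\beta\le\mathrm{GLR}_I(f)\le\tfrac32Q_I(f,\bar f)+18\beta .$$

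*Proof.* Let $Q=Q_I(f,\bar f)$ and $b_t=(f_t-\bar f)(z_t)$. Expanding the squares,
$$L_I(f)-L_I(\bar f)=Q-2\sum_{t\in I}(\eta_t+b_t)(f-\bar f)(z_t).$$
By $\mathcal E_1$, the noise terms contribute at most $Q/4+8\beta$ in absolute value. The terms with $b_t$ contribute at most $Q/4+4\sum_Ib_t^2\le Q/4+\beta$. Hence
$$Q/2-9\beta\le L_I(f)-L_I(\bar f)\le3Q/2+9\beta.$$
Since this holds for all $f\in\mathcal G$, we get $0\le\mathrm{GLR}_I(\bar f)\le9\beta$. Adding $\mathrm{GLR}_I(\bar f)$ to the last display proves the second claim. ∎

### B.3 Regret of a monitor

**Lemma B.3.** *If the algorithm follows the monitor of $f$ at level $\gamma$ throughout an interval $I$ inside an episode, then every $g\in\mathcal G$ satisfies*
$$\sum_{t\in I}\Delta_g(z_t)\le\gamma\big(5\beta+3Q_I(f,g)\big).$$

*Proof.* All weights are at least $1$, and the monitor is alive at the start of the last round of $I$. The update rule therefore gives
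$$\prod_{t\in I}\big(1+\tfrac12\ell_t(g,a_t)\big)\le\tfrac32e^\beta.$$
Write $\ell_t(g,a_t)=u-v$, where $u=\Delta_g(z_t)/\gamma$ and $v=(f-g)^2(z_t)$ both lie in $[0,1]$. We have $\log(1+r)\ge r-r^2$ for $r\ge-\frac12$, and $(u-v)^2\le u+v$. Thus
$$\log\Big(1+\frac{u-v}2\Big)\ge\frac u4-\frac{3v}4.$$
Sum over $I$ and use $4\log\frac32\le\beta$. ∎

### B.4 Decomposition into trials

**Lemma B.4 (Cost of a trial).** *A trial at level $\gamma$ that meets $K$ cells has surrogate regret $\lesssim\Lambda\gamma K$.*

*Proof.* Let $\hat f_t$ be the candidate followed in round $t$.

*Prediction error.* Let $P$ be the intersection of the trial with a cell of centre $\bar f$, and let $t\in P$. Split the rounds of $P$ before $t$ into those that precede the current episode and those that belong to it. The GLR of $\hat f_t$ is at most $9\beta$ on the first interval and at most $21\beta$ on the second. By Lemma B.2,
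$$\sum_{u\in P,\,u<t}(\hat f_t-\bar f)^2(z_u)\le36\beta+60\beta=96\beta .$$
Asm. 2 then gives
$$\sum_{t\in P}(\hat f_t-\bar f)^2(z_t)\le96\kappa\beta. \tag{1}$$

*Number of episodes.* We count the episodes by type.

- At most $K-1$ episodes meet more than one cell.
- An episode inside one cell that is ended by the GLR test has squared prediction error above $2\beta$, by Lemma B.2. By (1), there are at most $48\kappa K$ of these.
- The sets $\mathcal C_t$ decrease during the trial. A lucky episode ended by the death of its monitor removes at least half of the candidates. There are at most $1+\log_2|\mathcal G|\le\beta$ of these.
- At most one episode is ended by the horizon.

Every lucky episode is of one of these types, so at most $48\kappa K+K+\beta$ episodes are lucky. By $\mathcal E_3$, the total number of episodes is $\lesssim K(\kappa+\beta)$.

*Regret.* The episodes and cells together cut the trial into $\lesssim K(\kappa+\beta)$ intervals. Apply Lemma B.3 to each interval, with $g$ the centre of its cell, and sum using (1). The total is $\lesssim\gamma K\beta(\kappa+\beta)$. ∎

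**Lemma B.5 (Failed trials).** *If $\gamma>\max_k\Gamma_{|I_k|}(\bar f_k)$, then a failed trial at level $\gamma$ meets at least two cells.*

*Proof.* Suppose that the rounds $[s,t-1]$ of the trial lie in a single cell $I_k$. Then $\Gamma_m(\bar f_k)<\gamma$ for all $m\le t-s$, so the monitor of $\bar f_k$ is alive at round $t$ by $\mathcal E_2$. Lemma B.2 now gives $\bar f_k\in\mathcal C_t$, so the trial does not fail at round $t$. ∎

Suppose there are at most $N$ cells and $J$ trials are started. Each boundary between cells is interior to at most one trial. Lemma B.4 therefore gives
$$\bar R\lesssim\Lambda\Big(\sum_{j\le J}\gamma_j+N\max_{j\le J}\gamma_j\Big). \tag{2}$$
For the same reason, at most $N-1$ trials fail at levels satisfying the hypothesis of Lemma B.5.

Now take $\gamma_j=2^{\lfloor(j-1)/N\rfloor}$. Each level is allotted $N$ trials, so the algorithm never passes the first level that satisfies that hypothesis. Summing the geometric series in (2),
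$$\bar R\lesssim\Lambda N\big(1\vee\max_k\Gamma_{|I_k|}(\bar f_k)\big). \tag{3}$$

### B.5 Proof of the upper bounds

*Proof of Thm. 4.1.* Split the segments into cells of length at most $n$. This takes at most $S+T/n\le3S$ cells. Choose as each centre a net point within $1/T$ of the true reward function. The partition is admissible, and $R_T\le\bar R+2$. By Lemma E.1, every cell satisfies $\Gamma_{|I_k|}(\bar f_k)\le3\gamma^\star$. Apply (3) with $N=3S$. ∎

*Proof of Thm. 4.5, claims 1 and 2.* Use the segments themselves as cells, with centres chosen as above. Then $N=S$ and $\Gamma_{|I_k|}(\bar f_k)\le3\gamma^\circ$.

For claim 1, let $\bar\gamma$ be the smallest power of two above $3\gamma^\circ$. At most $S-1$ trials whose index is a multiple of $\bar\gamma$ can fail, so $J\le S\bar\gamma$. Also $J\le T$, $\max_{j\le J}\gamma_j\le J$, and $\sum_{j\le J}\gamma_j\le J(1+\log_2J)$. For claim 2, $J\le S$. Both claims follow from (2). ∎

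## C Lower Bounds

### C.1 Proof of Theorem 4.2

Write $\Gamma=\Gamma_n(f)$ and $r=\Gamma/48-1$, so that $r\ge\Gamma/96$. Let $\mathcal F_0$ be a countable dense subset of $\mathcal F$. By continuity, the supremum in Def. 2.2 may be restricted to $\mathcal F_0$.

For $g\in\mathcal F_0$, let $m(g)$ be the largest $m\le n$ with $\Gamma_m(g)\le6\Gamma$. It exists because $\Gamma_1(g)\le1$. The first lemma shows that changes of these restricted lengths already force the monitoring cost, up to a constant.

**Lemma C.1.** *No policy $q$ satisfies*
$$\Delta_g(q)\le\frac\Gamma8\Big(D_q(f,g)+\frac1{m(g)}\Big)\quad\text{for all }g\in\mathcal F_0. \tag{4}$$

*Proof.* Suppose that $q$ does, and abbreviate $D_\pi=D_\pi(f,g)$. Let $p$ be any policy with $\Gamma_n(f,p)\le2\Gamma$, and put $u=(D_p+1/n)^{-1}\le n$. If $u\ge1$, Lemma E.1 gives $\Gamma_{\lfloor u\rfloor}(g)\le6\Gamma$, so $m(g)\ge u/2$. If $u<1$, the same bound is trivial. Hence (4) implies
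$$\Delta_g(q)\le\frac\Gamma8\Big(D_q+2D_p+\frac2n\Big). \tag{5}$$

Choose $p_0$ with $\Gamma_n(f,p_0)\le\frac32\Gamma$, and define the mixtures
$$p_{i+1}=\tfrac12(p_i+q)=2^{-i-1}p_0+(1-2^{-i-1})q.$$
We show by induction that $\Gamma_n(f,p_i)\le2\Gamma$. If this holds for $i$, then (5) and $D_q+2D_{p_i}\le4D_{p_{i+1}}$ give $\Delta_g(q)\le\frac\Gamma2(D_{p_{i+1}}+1/n)$. Since $2^{-i-1}D_{p_0}\le D_{p_{i+1}}$,
$$\Delta_g(p_{i+1})\le2^{-i-1}\Delta_g(p_0)+\Delta_g(q)\le\Big(\frac32+\frac12\Big)\Gamma\Big(D_{p_{i+1}}+\frac1n\Big).$$
This completes the induction.

Thus (5) holds with $p=p_i$ for every $i$. As $i\to\infty$, we have $D_{p_i}\to D_q$. It follows that $\Gamma_n(f,q)\le3\Gamma/8$, which contradicts the definition of $\Gamma$. ∎

We view the algorithm as a sequence of kernels from histories and contexts to actions. A *$g$-block* starting at round $t$ ends with the first round at which one of the following happens:

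- the sum of $\Delta_g$ over the block reaches $r$, in which case the block is *costly*;
- the sum of $(f-g)^2$ over the block reaches $1$;
- the length of the block reaches $m(g)$.

On any block, the two sums are at most $r+1$ and $2$, respectively.

Call round $t$ *exposed* if there is $g\in\mathcal F_0$ for which the $g$-block starting at $t$ is costly with probability at least $\frac12$. This probability is conditional on the history before round $t$, and is computed with rewards that follow $f$ from round $t$ on.

**Lemma C.2.** *Fix any history, and let rewards follow $f$ for the next $2n$ rounds. With probability at least $\frac12$, one of the first $n$ of these rounds is exposed.*

*Proof.* Suppose not, and number these rounds from $1$. Let $\sigma$ be the number of rounds before the first exposed one, capped at $n$. Then $\mathbb E\sigma\ge n/2$.

The event $\{t\le\sigma\}$ is determined before $x_t$ is drawn. Let $\pi_t$ be the policy that the algorithm uses in round $t$ given its history, and define
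$$q:=\frac1{\mathbb E\sigma}\,\mathbb E\sum_{t\le\sigma}\pi_t.$$
For every bounded $\psi$, we then have $\mathbb E\sum_{t\le\sigma}\psi(z_t)=\mathbb E\sigma\cdot\mathbb E_{x\sim\rho,a\sim q(x)}[\psi(x,a)]$.

Fix $g\in\mathcal F_0$ and cut time into consecutive $g$-blocks. The blocks that start at or before round $\sigma$ cover $[1,\sigma]$ and end by round $2n$. Let $M_1$ of them be costly and $M_2$ not costly. None of them starts at an exposed round, so $\mathbb EM_1\le\mathbb EM_2$. All but the last lie in $[1,\sigma]$, so
$$M_2\le\sum_{t\le\sigma}(f-g)^2(z_t)+\frac\sigma{m(g)}+1 .$$
Moreover, $\sum_{t\le\sigma}\Delta_g(z_t)\le(r+1)(M_1+M_2)$. Taking expectations and dividing by $\mathbb E\sigma$,
$$\Delta_g(q)\le2(r+1)\Big(D_q(f,g)+\frac1{m(g)}+\frac2n\Big)\le6(r+1)\Big(D_q(f,g)+\frac1{m(g)}\Big).$$
Since $6(r+1)=\Gamma/8$ and $q$ does not depend on $g$, this contradicts Lemma C.1. ∎

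*Proof of Thm. 4.2.* Take $\lfloor(S-1)/2\rfloor\ge S/4$ disjoint windows of $2n$ rounds. In each window, the environment waits for the first exposed round among the first $n$. If there is one, it switches for $m(g)$ rounds to the first witnessing $g$ in a fixed enumeration of $\mathcal F_0$. At all other times it uses $f$. This environment has $S$ segments and satisfies properties 1 and 2.

Condition on the history at a switch, and compare the laws of the $g$-block under $f$ and under $g$. By the chain rule, their Kullback–Leibler divergence is $\frac12\mathbb E_f\sum_{\text{block}}(f-g)^2(z_t)\le1$. By Lemma E.2, the block is costly under $g$ with probability at least $e^{-2}/4\ge1/30$.

By Lemma C.2, each window contains a switch with probability at least $\frac12$. Each window therefore contributes expected regret at least $r/60\ge\Gamma/5760$. ∎

### C.2 Oblivious environments

The next lemma adapts the argument of [2].

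**Lemma C.3.** *Let $g$ be a hidden rival of $f$. Let $h(s)$ be the infimum of $\Delta_f(\pi)$ over policies that deviate from $\pi_f$ with probability at least $s$. Let $S\ge3$ and $m\le n$. Every algorithm has*
$$\mathbb E[R_T]\ge\frac S4\min\Big\{n\,h\Big(\frac\varepsilon{4m}\Big),\ \frac{\varepsilon m}2\Big\}$$
*in some oblivious environment with $S$ segments that uses only $f$ and $g$.*

*Proof.* We fix $\lfloor(S-1)/2\rfloor$ windows of length $n$ one after another. Tentatively use $f$ in the current window.

If the expected fraction of deviations from $\pi_f$ in the window is at least $\varepsilon/(4m)$, keep $f$. The expected regret of the window is then at least $n\,h(\varepsilon/(4m))$.

Otherwise, one of $\lfloor n/m\rfloor\ge n/(2m)$ disjoint intervals of length $m$ contains a deviation with probability at most $\varepsilon/2$. Use $g$ on that interval. The two processes have the same law up to and including the choice of the first deviating action in the interval. Each round of the interval therefore has expected regret at least $\varepsilon-\varepsilon/2$.

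Later choices do not affect earlier windows, so the contributions add up. ∎

*Proof of Thm. 4.5, claim 3.* Let $T=k^8$ with $k$ large. Take one context and two arms, with mean vectors $f=(k^{-5},0)$ and $g=(-k^{-2},0)$.

Playing arm 1 shows that $\Gamma_T(f)\le k^2$. Playing arm 2 shows that $\Gamma_m\le mk^{-5}$ at both $f$ and $g$. So Thm. 4.1 gives $\widetilde O(k^2)$ in the constant environment $f$ when $S=1$, and $\widetilde O(k^3)$ in every environment when $S=k^2$.

If an algorithm has expected regret at least $k^3/4$ under $f$, we are done. Otherwise, $\mathbb P_f(a_t=1)\ge\frac12$ for at least $T/2$ rounds $t$.

Divide time into $k^4$ intervals of length $k^4$. Use $g$ on each independently with probability $p=k^{-2}/10$, and $f$ otherwise. Let $\mathbb P_t$ be the resulting law, conditioned on $g$ being used in the interval that contains $t$.

We bound $\mathrm{KL}(\mathbb P_f\|\mathbb P_t)$ by revealing all rewards of arm 1. Let $\chi=k^4(k^{-2}+k^{-5})^2\le4$. The interval containing $t$ contributes $\chi/2\le2$. Any other interval, with likelihood ratio $Z$ of $g$ to $f$, contributes
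$$\mathbb E_f[-\log(1+p(Z-1))]\le p^2\,\mathbb E_f(Z-1)^2=p^2(e^\chi-1)\le p^2e^4 .$$
The total is at most $3$. By Lemma E.2, $\mathbb P_t(a_t=1)\gtrsim1$ for at least $T/2$ rounds. The expected regret under the random environment is therefore $\gtrsim p\,k^{-2}T\gtrsim k^4$.

The number of intervals that use $g$ is binomial with mean $k^2/10$. So there are more than $k^2$ segments only with probability $e^{-\Omega(k^2)}$, and this event contributes $o(1)$ to the regret. Some fixed environment with $k^2$ segments thus has expected regret $\gtrsim k^4$. In both cases the loss is a factor $\widetilde\Omega(k)=\widetilde\Omega(T^{1/8})$. ∎

## D Examples of Monitoring Costs

*Proof of Cor. 4.3.* Let $\theta$ satisfy the hypotheses, and let $g=f_{\theta+v}$. The action $\pi_\theta(x)$ loses at most $2\|v\|$ under $g$, and it loses nothing if $\mathrm{gap}_\theta(x)>2\|v\|$. Hence $\Delta_g(\pi_\theta)\le M(2\|v\|)^{1+\alpha}$. On the other hand,
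$$D_{\pi_\theta}(f_\theta,g)+\frac1m\ge\lambda\|v\|^2+\frac1m\ge(\lambda\|v\|^2)^{(1+\alpha)/2}m^{-(1-\alpha)/2}.$$
Since $\lambda\le1$, we obtain
$$\Gamma_m(f_\theta)\le\frac{4M}\lambda m^{(1-\alpha)/2}. \tag{6}$$
All gaps are at most $1$, so $M\ge1$ and the right side exceeds $1$. Claim 1 follows from Thm. 4.1.

For claim 2, let $m=\lceil(T/B)^{2/3}\rceil$ and $u=1/(2\sqrt m)$. Note that $u\ge1/T$. Start a new cell whenever the current one has $m$ rounds, or $\theta_t$ is farther than $u$ from the first parameter of the cell. There are at most
$$N:=\lceil T/m+B/u+1\rceil\lesssim T/m$$
cells. Run the algorithm with $\gamma_j=2^{\lfloor(j-1)/N\rfloor}$.

Let $\theta$ be the first parameter of a cell, and take as centre a net point within $1/T$ of $f_\theta$. The partition is admissible because $m(2u)^2=1$. Within the cell,
$$\Delta_{f_t}(x,a)\le2\Delta_{f_\theta}(x,a)+2u\,\mathbf 1\{\mathrm{gap}_\theta(x)\le2u\}.$$
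Indeed, $\Delta_{f_t}\le\Delta_{f_\theta}+2u$ always holds. If $\mathrm{gap}_\theta(x)>2u$, the optimal action is unchanged and every other action has $\Delta_{f_\theta}>2u$.

The parameter $\theta$ is determined before $x_t$ is drawn, so
$$\mathbb E[R_T]\le2\mathbb E[\bar R]+4+MTm^{-(1+\alpha)/2}.$$
By (3), (6) and Lemma E.1, this is $\lesssim\frac{M\Lambda}\lambda Tm^{-(1+\alpha)/2}$. Substituting $m$ proves the claim. ∎

*Proof of Prop. 4.4.* Let $\pi$ deviate from $\pi_f$ with probability $s$. If $s\ge\varepsilon/(2\sqrt m)$, then $\Gamma_m(f,\pi)\ge m\Delta_f(\pi)\ge\Delta\varepsilon\sqrt m/2$. Otherwise, $\Delta_g(\pi)\ge\varepsilon-s\ge\varepsilon/2$ and $D_\pi(f,g)+1/m\le s+1/m\le2/\sqrt m$. In that case $\Gamma_m(f,\pi)\ge\varepsilon\sqrt m/4$.

For the regret bound, apply Lemma C.3 with $h(s)\ge\Delta s$ and $m=\lceil\sqrt n\rceil$. ∎

*Proof of Prop. 5.1.* A policy that plays action 1 with probability $s$ has $D_\pi(f_0,f_1)=s/4$. Its regret under $f_0$ is smallest when it plays action 1 exactly on $\{x\le s^{1/\zeta}\}$. This gives
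$$h(s)=\frac{\zeta}{2(1+\zeta)}\,s^{1+1/\zeta}.$$
Its regret under $f_1$ lies between $\varepsilon-s/2$ and $\frac12$, where $\varepsilon=\frac1{2(1+\zeta)}$.

Balancing $m\,h(s)$ against $1/s$ gives $\Gamma_m(f_0)=\Theta(m^{\zeta/(1+2\zeta)})$. Always playing action 1 gives $\Gamma_m(f_1)\le2$. The upper bound follows from Thm. 4.1, since a class of two functions satisfies Asm. 2 with $\kappa=2$.

Finally, $f_1$ is a hidden rival of $f_0$. Lemma C.3 with $m=\lceil n^{\zeta/(1+2\zeta)}\rceil$ gives the lower bound. ∎

## E Auxiliary Results

**Lemma E.1.** *If $m\le m'$ and $D_\pi(f,f')\le1/m$, then $\Gamma_m(f',\pi)\le3\Gamma_{m'}(f,\pi)$.*

*Proof.* For every $g$,
$$D_\pi(f,g)+\frac1{m'}\le2D_\pi(f',g)+2D_\pi(f,f')+\frac1m\le3\Big(D_\pi(f',g)+\frac1m\Big).\qquad∎$$

**Lemma E.2.** *If $P(E)\ge\frac12$ and $\mathrm{KL}(P\|P')\le K$, then $P'(E)\ge e^{-2K}/4$.*

*Proof.* By data processing, $K\ge P(E)\log(1/P'(E))-\log2$. ∎

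The last lemma is standard [11, 28]. We use the following form of the eluder dimension. It is the largest $d$ for which there are $\epsilon\ge1/T$, functions $f,g_1,\dots,g_d\in\mathcal F$ and pairs $z_1,\dots,z_d$ such that, for all $i$,
$$|(g_i-f)(z_i)|>\epsilon\qquad\text{and}\qquad\sum_{j<i}(g_i-f)^2(z_j)\le\epsilon^2.$$

**Lemma E.3.** *Asm. 2 holds with $\kappa=1+4d\log T$ for a class of eluder dimension $d$. It holds with $\kappa=4d\log(1+T)$ for the linear class.*

*Proof.* Let $h_t=g_t-f$, and fix $\epsilon\in[1/T,1]$. Go through the indices with $|h_t(z_t)|>\epsilon$ in order, placing each in one of $\lfloor b/\epsilon^2\rfloor+1$ bins. Put $t$ in a bin whose current members $u$ satisfy $\sum_uh_t(z_u)^2\le\epsilon^2$. Such a bin exists because these sums total at most $b$.

Each bin receives at most $d$ indices, so there are at most $2bd/\epsilon^2$ such indices. Therefore
$$\sum_th_t(z_t)^2=\int_0^12\epsilon\,\#\{t:|h_t(z_t)|>\epsilon\}\,d\epsilon\le\frac1T+4bd\log T .$$

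In the linear case, write $h_t=\phi^\top v_t$ with $\|v_t\|\le1$, and let $V_t=I+\sum_{u<t}\phi(z_u)\phi(z_u)^\top$. Then $\|v_t\|^2_{V_t}\le2b$, so $h_t(z_t)^2\le2b\|\phi(z_t)\|^2_{V_t^{-1}}$. Since $u\le2\log(1+u)$ on $[0,1]$, the determinant identity $\det V_{t+1}=(1+\|\phi(z_t)\|^2_{V_t^{-1}})\det V_t$ gives
$$\sum_t\|\phi(z_t)\|^2_{V_t^{-1}}\le2d\log(1+T).\qquad∎$$
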